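# True Online TD(λ) Is Minimax Optimal, and Classical TD(λ) Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

True online TD(λ) reproduces its forward view exactly, and experiments suggest that this makes it better than classical TD(λ). Existing theory does not measure the advantage, because the two algorithms agree in the limit of small step-sizes. In this paper we determine the worst-case advantage up to absolute constants. The largest step-size that is stable on every task has order $(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}$ for classical TD(λ). For true online TD(λ) it has order $(1-\gamma)^{1/2}(1-\gamma\lambda)^{1/2}$, unless λ is extremely close to 1. We also determine the sample complexity of both algorithms, without any mixing assumption. With long traces, true online TD(λ) is minimax optimal among all learners. Classical TD(λ) loses a factor of at least $(1-\gamma)^{-1/2}$, for every λ and every non-increasing step-size schedule, and longer traces increase the loss. Finally, we show that neither algorithm dominates the other when both are tuned to a single task.

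## 1. Why the Comparison Matters

TD(λ) (Sutton, 1988) is the standard method for learning long-term predictions online at linear cost. Van Seijen and Sutton (2014) changed it slightly so that it matches an online forward view at every step. The result, true online TD(λ), did better in all their experiments. A larger study put forward the hypothesis that it dominates the classical algorithm (van Seijen et al., 2016).

Matching a forward view is not in itself a guarantee about learning. One wants to know whether exactness permits larger steps, whether it saves data, and whether another algorithm could save more. We answer these questions. For features of norm at most 1, rewards of size at most $1-\gamma$, and a value function whose weights have norm at most $B$, the answers are as follows, up to constants.

| | Classical TD(λ) | True online TD(λ) | Best possible learner |
|---|---|---|---|
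| Largest safe step-size (Theorem 1) | $(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}$ | $(1-\gamma)^{1/2}(1-\gamma\lambda)^{1/2}$ | |
| Transitions for a fixed accuracy (Theorem 3) | $\dfrac{B^2}{(1-\gamma)^{3/2}(1-\gamma\lambda)^{1/2}}$ | $\dfrac{B^2(1-\gamma\lambda)^{1/2}}{(1-\gamma)^{3/2}}$ | $\dfrac{B^2}{1-\gamma}$ |

Exactness is worth one full trace length, $1/(1-\gamma\lambda)$. This factor reverses the effect of eligibility traces in the worst case. Raising λ brings true online TD(λ) to the information-theoretic limit, and it moves classical TD(λ) away from that limit.

The usual account of the classical algorithm's weakness is overshooting, which suggests that a step-size proportional to $1-\gamma\lambda$ should cure it. We find a different cause: its TD errors fail to telescope, and the defects accumulate along the trace. It can diverge at step-sizes of order $(1-\gamma\lambda)^2$ even with three one-hot features, where true online TD(λ) is stable up to step-size 1 (Theorem 2). The same defect is occasionally helpful, which refutes the dominance hypothesis in its task-by-task form (Theorem 4).

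## 2. Problem Setting and Notation

This section fixes notation, states the two algorithms and reviews earlier work. We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of sequences indexed by $0,\dots,T-1$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 2.1. Markov Reward Processes

A task is a finite Markov reward process (MRP) with states $S_t$, rewards $R_{t+1}$, discount factor γ and value function $V$. It may have terminal states, after which it restarts from its initial distribution. The features $\phi_t=\phi(S_t)$ satisfy $|\phi_t|\le1$ and vanish at terminal states. Except in Section 6, $\gamma<1$. We abbreviate

$$\beta=\gamma\lambda,\qquad \mu=1-\gamma\lambda,\qquad \nu=1-\gamma,\qquad \rho=\nu/\mu\le1,\qquad a=\alpha/\mu .$$

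### 2.2. The Two Algorithms

*Classical* TD(λ) means the online algorithm with accumulating traces:

$$\delta_t=R_{t+1}+\gamma\theta_t^\top\phi_{t+1}-\theta_t^\top\phi_t,\qquad e_t=\beta e_{t-1}+\alpha\phi_t,\qquad \theta_{t+1}=\theta_t+\delta_te_t .$$

*True online* TD(λ) is

$$\begin{aligned}
\delta_t&=R_{t+1}+\gamma\theta_t^\top\phi_{t+1}-\theta_{t-1}^\top\phi_t,\\
e_t&=\beta e_{t-1}+\alpha(1-\beta e_{t-1}^\top\phi_t)\phi_t,\\
\theta_{t+1}&=\theta_t+\delta_te_t+\alpha[(\theta_{t-1}-\theta_t)^\top\phi_t]\phi_t .
\end{aligned}$$

Each episode starts with $e_{-1}=0$ and $\theta_{-1}=\theta_0$. The step-size is constant unless a schedule $\alpha_t$ is mentioned. The *prediction* $v_t$ is the value subtracted in $\delta_t$, namely $\theta_t^\top\phi_t$ for the classical algorithm and $\theta_{t-1}^\top\phi_t$ for the true online algorithm. For $\alpha\le2$, both traces satisfy $|e_t|\le a$.

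Both algorithms have three invariances.

- **Rotation.** They commute with orthogonal changes of feature coordinates.
- **Scaling.** With zero rewards, multiplying the features by $x$ has the same effect on the weights as multiplying α by $x^2$.
- **Shift.** For any $\theta^*$, the vectors $\theta_t-\theta^*$ obey the same equations with $R_{t+1}$ replaced by $\zeta_t=R_{t+1}+\gamma\theta^{*\top}\phi_{t+1}-\theta^{*\top}\phi_t$.

### 2.3. Earlier Analyses

Convergence with vanishing step-sizes is known for the classical algorithm (Tsitsiklis & Van Roy, 1997) and for the true online algorithm (van Hasselt & Sutton, 2015). Finite-time bounds for classical TD(λ) involve the mixing time of the chain (Bhandari, Russo & Singal, 2018; Srikant & Ying, 2019). Recent work on robust step-sizes treats TD(0), with independent samples (Kobeissi & Berthier, 2026) or on a mixing chain (Lee & Orabona, 2026). Van Seijen et al. (2016) show that the two algorithms agree as $\alpha\to0$, and explain overshooting with a one-state example. That example is an ingredient of our Theorem 4(a).

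The closest work is by Schapire and Warmuth (1996). They prove loss bounds on arbitrary sequences for a variant of TD(λ) with a special data-dependent step-size, and show that its λ = 1 version is nearly optimal. Our use of the squared weight error as a potential follows them and Cesa-Bianchi, Long and Warmuth (1996). Their results cover neither algorithm of Section 2.2. Our divergence proofs turn a violated energy inequality into an unstable system, as converse passivity theorems do in control theory (Khong & van der Schaft, 2018).

## 3. An Energy Identity from the Forward View

This section expresses the change in $|\theta|^2$ through the predictions. The features and rewards are arbitrary. For the first $T$ steps of an episode, define

$$\Delta_t=R_{t+1}+\gamma v_{t+1}-v_t,\qquad \Lambda_k=\sum_{t=k}^{T-1}\beta^{t-k}\Delta_t,\qquad h_t=e_t^\top\phi_{t+1}.$$

Thus $v_k+\Lambda_k$ is the truncated λ-return formed from the algorithm's own predictions.

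**Lemma 1** *For both algorithms,*

$$|\theta_T|^2-|\theta_0|^2=\alpha\sum_{k<T}\big(2r_kv_k+2r_ks_k+\alpha|\phi_k|^2r_k^2\big).\tag{1}$$

*For true online TD(λ), $\delta_t=\Delta_t$ and*

$$r_k=\Lambda_k-s_k,\qquad s_0=0,\qquad s_{k+1}=(\alpha r_k\phi_k+\beta\Lambda_ke_{k-1})^\top\phi_{k+1}.\tag{2}$$

*For classical TD(λ),*

$$(1+\gamma h_t)\delta_t=\Delta_t,\qquad r_k=\sum_{t=k}^{T-1}\beta^{t-k}\delta_t,\qquad s_k=\beta r_k\,e_{k-1}^\top\phi_k.\tag{3}$$

**Proof** Let $L_k=\sum_{t=k}^{T-1}\beta^{t-k}\delta_t$, $w_k=\theta_k+\beta L_ke_{k-1}$ and $s_k=w_k^\top\phi_k-v_k$. Then $w_0=\theta_0$ and $w_T=\theta_T$.

For the classical algorithm, $w_{k+1}-w_k=L_k(e_k-\beta e_{k-1})=\alpha L_k\phi_k$. Also $v_{t+1}=\theta_t^\top\phi_{t+1}+\delta_th_t$. This gives (3).

For the true online algorithm, $L=\Lambda$ and

$$w_{k+1}-w_k=\Lambda_k(e_k-\beta e_{k-1})+\alpha(v_k-\theta_k^\top\phi_k)\phi_k=\alpha(v_k+\Lambda_k-w_k^\top\phi_k)\phi_k.\tag{4}$$

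This is the forward view of van Seijen and Sutton (2014). Together with $s_{k+1}=(w_{k+1}-\theta_k)^\top\phi_{k+1}$, it gives (2).

In both cases $w_{k+1}=w_k+\alpha r_k\phi_k$. Squaring and summing yields (1). ∎

The factor $1+\gamma h_t$ in (3) is the source of the gap between the algorithms. It can change at every step, and $r_k$ adds up its effect over about $1/\mu$ steps. Accordingly, define

$$b=\begin{cases}\alpha/\mu&\text{for true online TD}(\lambda),\\ \alpha/\mu^2&\text{for classical TD}(\lambda),\end{cases}\qquad \chi=7b+\frac{10b^2}{\rho}.$$

**Lemma 2** *Let $b\le\sqrt\rho/20$ and $\xi_k=\sum_{t=k}^{T-1}\beta^{t-k}R_{t+1}$. Then*

$$|\theta_T|^2+\frac{\alpha\rho}{2}\|v\|^2\le|\theta_0|^2+av_T^2+2\alpha\langle\xi,v\rangle+2\alpha\chi\|\xi\|^2.\tag{5}$$

**Proof** We have $\alpha\le a\le b\le1/20$ and $\chi\le1/2$. We first show that

$$\|s\|\le2b\|r\|,\qquad\|r-\Lambda\|\le2b\|r\|.$$

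For the true online algorithm, (2) gives $\|s\|\le\alpha\|r\|+\beta a(\|r\|+\|s\|)$. Since $\alpha+\beta a=a$, both bounds follow. For the classical algorithm, (3) gives $\|s\|\le a\|r\|$ and $\|r-\Lambda\|\le(a/\mu)\|\delta\|$. Moreover $\|\delta\|\le2\|r\|$, because $\delta_k=r_k-\beta r_{k+1}$.

It follows that $\|r\|\le\|\Lambda\|/0.9$, and that the sum in (1) is at most

$$2\langle\Lambda,v\rangle+4b\|r\|\|v\|+5b\|r\|^2\le2\langle\Lambda,v\rangle+\frac\rho2\|v\|^2+\chi\|\Lambda\|^2.\tag{6}$$

Let $G=v+\Lambda-\xi$. Then $G_k=(\gamma-\beta)v_{k+1}+\beta G_{k+1}$, with $G_T=v_T$. By convexity, $G_k^2\le(\gamma-\beta)v_{k+1}^2+\beta G_{k+1}^2$. Summing and using $\gamma-\beta=\mu-\nu$ gives $\|G\|^2\le(1-\rho)\|v\|^2+v_T^2/\mu$. Hence

$$2\langle\Lambda-\xi,v\rangle=\|G\|^2-\|v\|^2-\|\Lambda-\xi\|^2\le-\rho\|v\|^2+v_T^2/\mu-\|\Lambda-\xi\|^2.$$

Finally, $\chi\|\Lambda\|^2\le\|\Lambda-\xi\|^2+2\chi\|\xi\|^2$. Substituting both bounds in (6) proves (5). ∎

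A completed episode has $v_T=0$. Adding (5) over episodes therefore shows that it holds for the first $T$ steps of a whole run, with each $\xi_k$ cut off at the end of its episode. The remaining boundary term satisfies

$$av_T^2\le\tfrac1{20}\max\{|\theta_T|^2,|\theta_{T-1}|^2\}.\tag{7}$$

## 4. Safe Step-Sizes

Call α *safe* if the weights stay bounded on every MRP with zero rewards, from every initial vector. By scaling, the safe step-sizes form an interval. Denote its upper end by $\alpha_{\rm cl}$ for the classical algorithm and $\alpha_{\rm to}$ for the true online algorithm. We first construct episodes that increase the norm of the weights, and then derive the thresholds.

### 4.1. Expanding Episodes

An *expanding episode* is a finite feature sequence with zero rewards, together with an initial vector, such that $|\theta_T|>|\theta_0|$ at termination and the predictions are not all zero. The next lemma lets us choose the predictions freely when looking for one.

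**Lemma 3** *Let $\alpha\le1$. Let $\psi_0,\dots,\psi_{T-1}\in[0,1]$ and $v_0,\dots,v_{T-1}\in\mathbb R$ be arbitrary, with $\psi_T=v_T=0$. Compute the traces of the single feature ψ, and then δ, $r$ and $s$ from (2) or (3) with zero rewards. If the right side of (1) is positive, there is an expanding episode with two features.*

**Proof** The traces are nonnegative, so (3) determines δ. Starting from zero, apply the algorithm's weight update with these δ and the feature ψ, obtaining scalars $z_t$. Set $x_t=v_t-z_t\psi_t$ in the classical case and $x_t=v_t-z_{t-1}\psi_t$ in the true online case. With $X=\max_t|x_t|$ and small $\eta>0$, run the algorithm on

$$\phi_t=\big(\sqrt{1-\eta^2X^2}\,\psi_t,\ \eta x_t\big),\qquad\theta_0=(0,\,1/\eta).$$

Write the second weight as $\omega_t/\eta$ and the second trace coordinate as $\eta f_t$. In these variables the recursion is continuous at $\eta=0$, and the increments of $\omega_t$ are $O(\eta^2)$. At $\eta=0$ we have $\omega_t=1$. By induction, the first weight is then $z_t$ and the predictions are $v_t$. So the right side of (1) for this run converges to the given positive number as $\eta\to0$. ∎

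For the true online algorithm with zero rewards, we also use $p_t=\theta_t-\beta v_te_{t-1}$. It equals $\theta_t$ at both ends of an episode, and substitution in the update equations gives

$$p_{t+1}=(I-\alpha\phi_t\phi_t^\top)p_t+(\gamma-\beta)v_{t+1}e_t,\qquad v_{t+1}=(p_t+\beta v_te_{t-1})^\top\phi_{t+1}.\tag{8}$$

**Lemma 4** *Classical TD(λ) has an expanding episode at some step-size $\bar\alpha\le C\nu^{1/2}\mu^{3/2}$. If $\lambda\le1-\nu^2$, true online TD(λ) has one at some step-size $\bar\alpha\le C\nu^{1/2}\mu^{1/2}$. Two features suffice.*

**Proof** A one-step episode with $\phi_0=1$ and $\alpha=3$ maps θ to $-2\theta$. This settles every case in which $\mu\nu$ is bounded below by an absolute constant.

*A periodic construction.* Suppose $a\le1/2$, and let ψ repeat the pattern $1,1,0$. We will choose $v$ of period 3 and truncate at a large $T$. The sequences $e,\delta,\Lambda,r,s$ come from stable linear recursions. They differ from the periodic solutions by terms that decay geometrically from the two ends of the episode. By Lemma 3, it is enough that $rv+rs$ have positive mean in the periodic solution.

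Use a bar for the mean over a period, and rms for the root mean square. Both traces satisfy $0\le e_t\le a$ and $e_t\ge\beta e_{t-1}+\alpha\psi_t/2$. Hence $h_0=e_0\ge a/6$, while $h_1=0$. The standard deviation σ of $h$ is therefore at least $a/15$. Put $u=(\bar h-h)/\sigma$, so that

$$\bar u=0,\qquad\operatorname{rms}(u)=1,\qquad\overline{hu}\le-a/15 .$$

Let $P$ be the forward shift. For $x\in[0,1]$, the operator $I-xP$ multiplies constants by $1-x$. It multiplies the rms of a zero-mean sequence of period 3 by $\sqrt{1+x+x^2}$.

*Classical TD(λ).* Take $a=200\sqrt{\mu\nu}$. We may assume $a\le1/2$, which implies $\gamma\ge1/2$. Choose

$$\delta=\sqrt{\mu\nu}+u,\qquad v=-(I-\gamma P)^{-1}\big[(1+\gamma h)\delta\big],\qquad r=(I-\beta P)^{-1}\delta .$$

These satisfy (3). We have $\bar r=\sqrt\rho$ and $\bar v\ge(a/30-2\sqrt{\mu\nu})/\nu$. The zero-mean parts of $r$ and $v$ have rms at most 1 and 3. Thus

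$$\overline{rv}\ge\frac{a}{30\sqrt{\mu\nu}}-5>0.$$

Since $r_ks_k\ge0$ by (3), the classical case is complete.

*True online TD(λ) with $\rho\le\rho_0:=15000^{-2}$.* Take $a=100\sqrt\rho\le1/150$, and choose

$$\Lambda=-\sqrt\rho+u,\qquad v=-(I-\gamma P)^{-1}(I-\beta P)\Lambda .$$

Then $\bar v=1/\sqrt\rho$, and the zero-mean part of $v$ has rms at most 1. By (2), $\operatorname{rms}(s)\le\alpha\operatorname{rms}(s)+a\operatorname{rms}(\Lambda)$. So $\operatorname{rms}(s)\le2a$ and $\operatorname{rms}(r)\le3/2$. Equation (2) and the trace update also give

$$s_{k+1}-h_k\Lambda_k=\alpha\psi_k\psi_{k+1}(\beta e_{k-1}\psi_k\Lambda_k-s_k),$$

whose rms is at most $4a^2$. Hence $\bar s\le-a/15+4a^2\le-a/30$, and $\bar r\ge a/30-\sqrt\rho$. Therefore

$$\overline{rv}+\overline{rs}\ge\frac a{30\sqrt\rho}-1-\frac32-3a>0 .$$

*True online TD(λ) with $\rho>\rho_0$.* Now $\mu\asymp\nu$, and we may assume that ν is small. Take $\alpha=100\mu\le1/100$ and $\theta_0=1$. Use one feature, equal to $1/2$ for $n_1=\lceil12/\alpha\rceil$ steps and then equal to 1 for $n_2=\lfloor1/(5\alpha)\rfloor$ steps. Every term in (8) is nonnegative.

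In the first phase, $e_t=\beta(1-\alpha/4)e_{t-1}+\alpha/2$. The fixed point is at least 1.92, so the phase ends with $e\ge1.8$. In the second phase, $e_t\ge(1-1.01\alpha)e_{t-1}$, so $\beta e_{t-1}\ge1.4$ throughout. By (8), $v_{n_1}\ge(1-\alpha/4)^{n_1}\ge\exp(-4)$, and then

$$v_{T-1}\ge\exp(-4)\cdot1.4^{\,n_2-1},\qquad\theta_T\ge(\gamma-\beta)\,v_{T-1}.\tag{9}$$

Here $n_2\ge c/\nu$ and $\gamma-\beta\ge\gamma\nu^2$. So $\theta_T>1$ once ν is below an absolute constant. ∎

### 4.2. The Thresholds

**Theorem 1** *For all $\gamma<1$ and $\lambda\in[0,1]$,*

$$\tfrac1{20}\,\nu^{1/2}\mu^{3/2}\le\alpha_{\rm cl}\le C\,\nu^{1/2}\mu^{3/2},\qquad\tfrac1{20}\,\nu^{1/2}\mu^{1/2}\le\alpha_{\rm to}.$$

*If $\lambda\le1-\nu^2$, then also $\alpha_{\rm to}\le C\,\nu^{1/2}\mu^{1/2}$. At every step-size above its upper bound, each algorithm diverges exponentially on a deterministic MRP with two features.*

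**Proof** With zero rewards, (5) and (7) give $|\theta_T|^2\le\frac{20}{19}|\theta_0|^2$ by induction on $T$. This proves the lower bounds.

For the upper bounds, take an expanding episode from Lemma 4, and let $M$ be the linear map it induces on the weights. Let $Q$ be the reflection exchanging the directions of $\theta_0$ and $M\theta_0$, or the identity if these coincide. The episode with features $Q\phi_t$ induces $QMQ$, and

$$QMQM\theta_0=\frac{|M\theta_0|^2}{|\theta_0|^2}\,\theta_0 .$$

Join the two episodes into one, with $n$ zero-feature states between them. The trace decays by $\beta^n$ across the gap, so the induced map tends to $QMQM$. For large $n$ its spectral radius exceeds 1. Scaling extends the example to all $\alpha\ge\bar\alpha$. ∎

The restriction on λ reflects a real exception. At $\lambda=1$, (8) shows that no true online episode is expanding for $\alpha\le2$. However, (9) shows that predictions within an episode can still be amplified by $\exp(c/\nu)$ once $\alpha\ge100\nu$, for small ν.

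### 4.3. State Aggregation

The failure of the classical algorithm does not require finely tuned features.

**Theorem 2** *Suppose the features are one-hot and the rewards are zero. True online TD(λ) never leaves the max-norm ball of radius $|\theta_0|_\infty$ when $\alpha\le1$. For every α with $C\mu^2\le\alpha\le c$, classical TD(λ) diverges exponentially on a deterministic MRP with three such features.*

**Proof** In (4), each target $v_k+\Lambda_k$ is bounded by $\max_{t\le T}|v_t|$, and each step moves one coordinate part of the way toward its target. The first claim follows by induction on $T$.

For the second claim, fix a small τ and then a large $A_0$. Put $N=\lceil(A_0/\alpha)^{1/2}\rceil$ and $A=\alpha N^2\in[A_0,4A_0]$. The constants $c$ and $C$ can be chosen to make $N$ as large, and $\mu N$ as small, as we wish. The episode has five phases:

1. Feature 1 is active for $N$ steps.
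2. Feature 2 is active for $2N$ steps.
3. Features 1 and 3 alternate $\lfloor\tau N\rfloor$ times.
4. Feature 1 is active for $3N$ steps.
5. Features 2 and 3 alternate $\lfloor\tau N\rfloor$ times.

Let $f_1=(1,2,0)^\top$, $f_2=(4,2,0)^\top$, $g_1=(1,0,-1)^\top$ and $g_2=(0,1,-1)^\top$. During the $i$-th alternation, $e_t=\alpha N(f_i+O(\tau+\mu N))$.

Step $t$ multiplies the weights by $I+e_t(\gamma\phi_{t+1}-\phi_t)^\top$. Within a constant phase this is $I+O(\alpha)$. At the ends of the phases it is $I+O(\alpha N)$. Since $e_{t+1}-e_t=O(\alpha)$, two consecutive alternating steps give

$$I-(g_i^\top e_t)\,e_tg_i^\top+O(\alpha).$$

The deviations of these factors from $I$ have total norm $O(A^2/N)$. Multiplying out, the episode induces

$$I-\frac{\tau A^2}{N}\Big[f_1g_1^\top+2f_2g_2^\top+O\Big(\tau+\mu N+\frac1{\tau A}+\frac{A^2}{\tau N}\Big)\Big].$$

The nonzero eigenvalues of $f_1g_1^\top+2f_2g_2^\top$ are those of $\begin{pmatrix}1&8\\2&4\end{pmatrix}$, and one of them is negative. Our choices make the error term arbitrarily small, so the spectral radius exceeds 1. ∎

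## 5. Sample Complexity

This section converts the thresholds into numbers of transitions. Assume $\gamma\ge1/2$ and $B\ge2$. Let $\mathcal M_B$ be the class of MRPs, with any number of features, in which $|R_t|\le1-\gamma$ and $V=\theta^{*\top}\phi$ for some $|\theta^*|\le B$. The values then lie in $[-1,1]$. Nothing is assumed about mixing or about the feature covariance. The algorithms start from $\theta_0=0$, and we measure

$$\operatorname{err}_T=\frac1T\sum_{t<T}\mathbb E\big[(v_t-V(S_t))^2\big].$$

We prove an upper bound, a lower bound for all learners, and a lower bound for the two algorithms.

**Lemma 5** *If $b\le\sqrt\rho/20$ and $T\ge1/\nu$, then on every MRP in $\mathcal M_B$,*

$$\operatorname{err}_T\le\frac{4B^2}{\alpha\rho T}+16\chi .$$

**Proof** Shift by $\theta^*$, so that $v_t$ denotes the prediction error and the rewards become $\zeta_t$. These are martingale differences, so $\mathbb E\langle\xi,v\rangle=0$. Writing $S'$ for the successor of $S_t$, convexity gives

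$$\mathbb E\zeta_t^2=\mathbb E\big[(R_{t+1}+\gamma V(S'))^2-V(S_t)^2\big]\le\nu+\mathbb E\big[V(S')^2-V(S_t)^2\big].$$

Terminal states have value zero, so $\sum_{t<T}\mathbb E\zeta_t^2\le\nu T+1\le2\nu T$. By orthogonality, $\mathbb E\|\xi\|^2\le2\nu T/\mu=2\rho T$.

Put $Y=B^2+4\alpha\chi\rho T$. Take expectations in (5) at each time up to $T$. In (7), the index bounding $v_T^2$ depends only on the algorithm, so induction gives $\mathbb E|\theta_t-\theta^*|^2\le2Y$. Then (5) gives $\frac{\alpha\rho}2\mathbb E\|v\|^2\le2Y$, which is the claim. ∎

**Lemma 6** *Let $\varepsilon\le1/400$ and $T\le cB^2/(\nu\varepsilon^2)$. Every learner whose prediction $v_t$ uses only the history up to $S_t$ has $\operatorname{err}_T>\varepsilon$ on some MRP in $\mathcal M_B$.*

**Proof** We use the standard reduction to estimating independent signs. Let $\eta=10\sqrt\varepsilon$ and $K=\lfloor B^2/\eta^2\rfloor$, and draw uniform signs $\sigma_1,\dots,\sigma_K$. The states are $1,\dots,K$, $+$ and $-$, with one-hot features.

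An episode starts in a uniform state $i\le K$. This state gives reward zero and is left with probability ν per step, for $\pm$ with probability $(1\pm\eta\sigma_i)/2$. State $\pm$ gives reward $\pm\nu$ and terminates with probability ν per step. Then

$$V(\pm)=\pm\frac1{1+\gamma},\qquad V(i)=\frac{\gamma\eta\sigma_i}{(1+\gamma)^2},\qquad\frac{2\eta}9\le|V(i)|\le\frac\eta4 .$$

So the MRP belongs to $\mathcal M_B$.

Condition on the starting states and the holding times, which are independent of the signs. Each exit from $i$ carries at most $\eta^2$ nats about $\sigma_i$. By Pinsker's inequality, after $n$ exits the expected posterior variance of $\sigma_i$ is at least $1-2n\eta^2$.

At time $t$ the state lies in $\{1,\dots,K\}$ with probability at least $1/2$. The expected number of earlier exits from that same state is at most $\nu t/K$. The expected squared error is thus at least

$$\Big(\frac{2\eta}9\Big)^2\Big(\frac12-\frac{2\eta^2\nu t}K\Big).$$

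For $t\le K/(8\eta^2\nu)$ this is at least $\eta^2/81>\varepsilon$. ∎

**Lemma 7** *Suppose one of the two algorithms has an expanding episode at step-size $\bar\alpha$, and let $B$ be sufficiently large given γ, λ and that episode. For every $T\le\mu B^2/(24\nu\bar\alpha)$ and every non-increasing schedule $\alpha_t$, some MRP in $\mathcal M_B$ has $\operatorname{err}_T>1/400$.*

**Proof** Since $B$ is large, Lemma 6 lets us assume that $T$ exceeds any fixed bound. There are three cases.

*Case 1: $\alpha_0>T$.* Use a single state with feature 1 and reward ν. The first update sets the weight to $\alpha_0\nu$. So $\operatorname{err}_T\ge(T\nu-1)^2/T$, which is large.

*Case 2: $\bar\alpha<\alpha_t\le T$ for all $t<T/2$.* Let a block consist of the expanding episode followed by $n$ zero-feature states. By continuity, there are $n$, $\kappa>0$ and $g>1$ with the following property. In any succession of blocks, each rotated to align its initial vector with the current weights, step-sizes within a factor $1+\kappa$ of $\bar\alpha$ multiply the norm by at least $g$ per block. Each block also contains a prediction whose size is at least a fixed multiple of that norm.

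The schedule is monotone, so it varies by at most a factor $1+\kappa$ on some window of length $\Omega(T/\log T)$. Fill this window with blocks, scaling their features so that the first effective step-size is $\bar\alpha$. The scale factor is at least $(\bar\alpha/T)^{1/2}$. Use zero features outside the window.

This defines a deterministic chain ending in an absorbing state. Take any $\theta^*$ of norm $\nu/2$, align the blocks with $\theta_t-\theta^*$, and choose the rewards so that $\zeta_t=0$. The MRP is in $\mathcal M_B$, and some prediction error has size $\exp(\Omega(T/\log T))$.

*Case 3: $\alpha_t\le\bar\alpha$ for all $t\ge\lfloor T/2\rfloor$.* Use a deterministic chain with reward ν at every step, so that $V=1$. The feature vector is $(1,0)$ before time $\lfloor T/2\rfloor$, and $(0,x)$ with $x=2/B$ from then on.

In the second half only the second weight matters, and the predictions start at zero. There $\alpha_tx^2\le h_t\le h^*:=\bar\alpha x^2/\mu\le1/2$. The classical and true online updates give, respectively,

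$$v_{t+1}-v_t=\nu h_t(1-v_t),$$

$$v_{t+2}-v_{t+1}=\nu h_t(1-v_{t+1})+(h_t-\alpha_tx^2)(v_{t+1}-v_t).$$

While $|v|\le1/2$, each increment is at most $3\nu h^*$ in size. So $|v_t|\le1/2$ for at least $1/(6\nu h^*)=\mu B^2/(24\nu\bar\alpha)$ steps, and $\operatorname{err}_T\ge1/8$. ∎

We can now state the main result. Let $N_{\rm cl}(\varepsilon)$ and $N_{\rm to}(\varepsilon)$ be the least $T$ for which some non-increasing schedule, possibly depending on $T$, gives $\operatorname{err}_T\le\varepsilon$ on all of $\mathcal M_B$.

**Theorem 3**

*(a) For every $\gamma\in[1/2,1)$ and $\lambda\in[0,1]$, and all sufficiently large $B$,*

$$N_{\rm cl}(\tfrac1{400})\asymp\frac{B^2}{(1-\gamma)^{3/2}(1-\gamma\lambda)^{1/2}},\qquad N_{\rm to}(\tfrac1{400})\asymp\frac{B^2(1-\gamma\lambda)^{1/2}}{(1-\gamma)^{3/2}}.$$

*(b) For $\lambda\ge\gamma$, $B\ge2$ and $\varepsilon\le1/400$,*

$$N_{\rm to}(\varepsilon)\asymp\frac{B^2}{(1-\gamma)\varepsilon^2},$$

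*and no learner improves on this by more than a constant factor. All the upper bounds are attained with constant step-sizes.*

**Proof** In Lemma 5 take $b=c\min\{\varepsilon,\sqrt{\varepsilon\rho}\}$, so that $16\chi\le\varepsilon/2$. Then $T=\lceil8B^2/(\alpha\rho\varepsilon)\rceil$ suffices. We have $\alpha\rho=b\nu$ for the true online algorithm and $\alpha\rho=b\mu\nu$ for the classical one. For fixed ε, $b\asymp\sqrt\rho$, which gives the upper bounds in (a). If $\lambda\ge\gamma$, then $\rho\ge1/2$ and $b\asymp\varepsilon$, which gives the upper bound in (b).

The lower bound in (b) is Lemma 6. The lower bounds in (a) follow from Lemmas 4 and 7, except for the true online algorithm with $\lambda>1-\nu^2$. In that case $\mu\le2\nu$, and Lemma 6 suffices. ∎

## 6. Tuning to a Single Task

In experiments, α and λ are usually optimized separately for each task. This section shows that neither algorithm dominates under that protocol. We use deterministic episodes, $\gamma=1$, constant step-sizes and zero initial weights. An algorithm *solves* a task when, at the end of an episode, every value estimate is within $1/2$ of the truth.

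**Theorem 4** *For all large even $H$, there are two tasks with episodes of at most $2H$ steps and exactly representable values such that:*

*(a) true online TD(1) solves the first in one episode, while classical TD(λ) needs at least $H/4$ episodes for every α and λ;*

*(b) classical TD(1) solves the second in one episode, while true online TD(λ) needs at least $\sqrt H/160$ episodes for every α and λ.*

**Proof** (a) The episode passes through $H$ states with separate features of size $1/\sqrt2$, and then through $H$ states sharing one feature of size 1. The only reward is a final 1. By (4), true online TD(1) with $\alpha=1$ solves this task in one episode.

For the classical algorithm, let $n_\lambda=\sum_{j<H}\lambda^j$. The shared weight changes only on the last step, where its error is multiplied by $1-\alpha n_\lambda$. Solving the task requires $\alpha n_\lambda<2$, and this weight then stays in $[0,2]$.

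Let $u_1,\dots,u_H$ be the estimates of the first $H$ states. An episode moves $u_i$ a fraction $\alpha/2<1$ of the way toward

$$(1-\lambda)\sum_{j=1}^{H-i}\lambda^{j-1}u_{i+j}+\lambda^{H-i}y,$$

where $y\in[0,2]$ is a convex combination of the shared weight and 1. So the $u_i$ stay nonnegative, and their targets sum to at most $\sum_iu_i+2n_\lambda$. Hence $\sum_iu_i$ grows by less than 2 per episode, and it must reach $H/2$.

(b) Let $\eta^2=10H^{-3/2}$. For $t<H$, the feature vector is $(\eta,0)$ at even $t$ and zero at odd $t$. The last state, at $t=H$, has feature vector $(0,1)$. Choose the rewards so that the values are 1 at even times and 0 at odd times. We shift by $\theta^*=(1/\eta,1)$.

Classical TD(1) with $\alpha=1$ removes the error in the second weight in one episode. The effects of the last two steps on the first weight cancel. So the first error is multiplied by

$$\Big(1-\frac{H\eta^2}2\Big)\prod_{j<H/2}(1-j^2\eta^4),$$

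which tends to $\exp(-100/24)<1/2$.

For the true online algorithm, (8) shows that each episode multiplies the second error by $1-\alpha$. So we need $\alpha<2$, and then $|v_H|\le1$.

Let $q_t$ and $f_t$ be η times the first coordinates of $p_t$ and $e_t$. Then $0\le f_t\le2H\eta^2\le1/4$ and $(1-\lambda)f_t\le2\eta^2$. While $|q_t|\le3/2$, induction in (8) gives $|v_t|\le2$ and $|q_{t+1}-q_t|\le7\eta^2$. Thus $q$ moves by at most $80/\sqrt H$ per episode, and $|q|$ must fall from 1 to $1/2$. ∎

## 7. Control

Lemma 2 makes no assumption about how the data are generated. It therefore applies to Sarsa(λ) and true online Sarsa(λ) under any rule for selecting actions, including greedy selection.

Suppose $|R_t|\le1-\gamma$ and $b\le\sqrt\rho/20$. Then $|\xi_k|\le\rho$, so $2\langle\xi,v\rangle\le\rho\|v\|^2/4+4\rho T$. By (5) and (7), every trajectory satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}v_t^2\le22 .$$

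The predicted action values thus remain, in mean square, on the scale of the true ones. This guarantee concerns stability only and says nothing about the quality of the policy.

## 8. Conclusion

We determined the safe step-sizes and the worst-case sample complexities of classical and true online TD(λ), up to constants. In both respects the true online algorithm is better by the length of the trace. This makes it minimax optimal for $\lambda\ge\gamma$, whereas the classical algorithm is suboptimal for every λ. On individual tasks, either algorithm can be polynomially faster than the other.

The results have limits. We did not optimize the constants, and the sample bounds assume a representable value function. The lower bounds in Theorem 3(a) need large $B$ and a monotone schedule fixed in advance. They do not cover replacing traces, or data-dependent step-sizes such as that of Schapire and Warmuth.
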